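# A Short Proof of the Convergence Rate of the Coupled Stein Estimator in Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

The central subspace of a multi-response index model can be estimated from the cross-moment between the response and the score of the predictors. When the score is fitted on a sample that includes the labeled points, the terms of the empirical cross-moment are dependent. The main theorem of Tian (2026a) gives a rate for this coupled estimator, proved by truncation, replacement stability, McDiarmid's inequality and an imported bound on the score error. We derive the rate from the normal equation of the estimator, its symmetry in the sample, and one variance computation. The argument gives a finite-sample bound under second-moment conditions alone. We also show that no density satisfies the source condition of the original theorem, so its second assertion, inconsistency when labels are scarce, holds only vacuously. Our proof of the rate does not use this fact. It applies to Gaussian predictors, for which the estimator is consistent however slowly the labeled sample grows.

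**Highlights**

- a self-contained proof of the coupled rate, with no stability analysis or exponential inequality
- an explicit error bound for all sample sizes and regularization parameters
- consistency for Gaussian predictors in the label-scarce regime

## 1. Introduction

Sufficient dimension reduction looks for a few linear combinations of a predictor $x\in\mathbb R^p$ that carry all of its information about a response $y\in\mathbb R^q$. In a multi-index model, Stein's lemma shows that the columns of

$$M=\mathbb E\{s(x)y^\top\}$$

lie in the central subspace, where $s$ is the negative gradient of the log-density of $x$. Replacing $s$ by an estimate goes back to the average derivative estimator of Härdle and Stoker (1989). Tian (2026a) uses the Tikhonov regularized estimator (TRE) with the curl-free inverse multiquadric (IMQ) kernel, fitted on labeled and unlabeled predictors together. Theorem 2 of that paper, its main convergence result, concerns this coupled estimator.

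Existing tools offer two ways to handle the coupling. The first is stability, the route taken by Tian (2026a). One truncates the data, bounds the effect of replacing an observation, applies McDiarmid's inequality and then removes the truncation. This takes eight auxiliary lemmas, together with Theorem B.1 of Zhou et al. (2020) for the bias.

The second is uniform convergence. Sriperumbudur et al. (2017) and Zhou et al. (2020) bound the score error in the norm of a reproducing kernel Hilbert space (RKHS), and Tian (2026b) notes that this controls the error at every point. The cross-moment can then be bounded by the triangle inequality. This route is shorter, but it places the work in the RKHS-norm theorem, a perturbation analysis of the empirical integral operator. It also requires $s$ to belong to the RKHS, which turns out to be impossible for the present kernel.

We use neither. The cross-moment involves the fitted score only at training points, and the normal equation directly controls the average squared error at those points. Since the fit is symmetric in the sample, each labeled point has the same expected error as that average. The Cauchy–Schwarz inequality finishes the proof.

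The ingredients have precedents. Comparing a ridge estimator with its population version through a centered sum is the method of Smale and Zhou (2007), adapted to score matching by Sriperumbudur et al. (2017). Mourtada and Rosasco (2022) use exchangeability in place of matrix concentration for ridge regression. In-sample convergence of fitted weights to a Riesz representer, of which the score is an example, is studied by Hirshberg and Wager (2021); see also Singh (2021). Our contribution is the short argument for the coupled estimator, and the analysis of its hypotheses.

Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix. The rate is proved in A.1–A.3, and A.4–A.5 concern the hypotheses.

## 2. Methodology

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The density of $x$ is $\rho$, and $\|f\|_\rho^2=\mathbb E\|f(x)\|^2$ for a vector field $f$. The dimensions $p$ and $q$ are fixed. Constants denoted by $C$, or implicit in $O(\cdot)$ and $\asymp$, do not depend on the sample sizes or on the regularization parameter.

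### 2.2 The Model

The motivating model is $y=\mathcal F(B^\top x)+\epsilon$, with $\epsilon$ centered and independent of $x$. Our bounds do not depend on this structure.

As in the Stein's lemma of Tian (2026a), integration by parts over $\mathbb R^p$ is taken to be valid. Precisely, throughout the paper $\rho$ is weakly differentiable on $\mathbb R^p$ and the score satisfies $\nabla\rho=-\rho s$. This covers every continuously differentiable density, with or without zeros. Remark 3 shows that a convention of this kind is necessary.

We observe $n_\ell\ge1$ copies $(x_i,y_i)$ of $(x,y)$ and further copies $x_{n_\ell+1},\dots,x_n$ of $x$, all independent. The labeled-only case $n_\ell=n$ is allowed.

### 2.3 Estimation of the Cross-Moment

Fix $c>0$. The curl-free IMQ kernel is

$$\mathcal K(x,x')=-\nabla^2\phi(x-x'),\qquad \phi(u)=(1+\|u\|^2/c^2)^{-1/2}.$$

Let $\mathcal H$ be its RKHS, with inner product $\langle\cdot,\cdot\rangle$. Put $\kappa=1/c$ and $\nu=\sqrt{3p(p+2)}/c^2$.

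**Lemma 1.** *Every $f\in\mathcal H$ is the gradient of a bounded $C^2$ function, and at every point $x$,*

$$\|f(x)\|\le\kappa\|f\|_{\mathcal H},\qquad |\operatorname{div}f(x)|\le\nu\|f\|_{\mathcal H}.$$

*If $\mathbb E\|s(x)\|<\infty$, then*

$$\mathbb E\{\operatorname{div}f(x)\}=\mathbb E\{s(x)^\top f(x)\}.\tag{1}$$

For $v\in\mathbb R^p$, let $K_xv$ and $d_x$ be the elements of $\mathcal H$ that represent $f\mapsto v^\top f(x)$ and $f\mapsto\operatorname{div}f(x)$. By Lemma 1, $\|K_xv\|_{\mathcal H}\le\kappa\|v\|$ and $\|d_x\|_{\mathcal H}\le\nu$. Define

$$Lf=\mathbb E\{K_xf(x)\},\qquad \widehat Lf=\frac1n\sum_{i=1}^nK_{x_i}f(x_i),\qquad \widehat d=\frac1n\sum_{i=1}^nd_{x_i}.$$

The operators $L$ and $\widehat L$ are bounded, self-adjoint and positive semidefinite. For a deterministic $\lambda>0$, the TRE, its population version and the cross-moment estimator are

$$\widehat s=(\widehat L+\lambda)^{-1}\widehat d,\qquad s_\lambda=(L+\lambda)^{-1}\mathbb E d_x,\qquad \widehat M=\frac1{n_\ell}\sum_{i=1}^{n_\ell}\widehat s(x_i)y_i^\top.\tag{2}$$

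Thus $\widehat s$ minimizes the score matching loss of Hyvärinen (2005) with a ridge penalty.

This is the estimator of Tian (2026a). There it is written as $g-\widehat\zeta/\lambda$, where $\widehat\zeta(x)=n^{-1}\sum_j\operatorname{div}_x\mathcal K(x,x_j)^\top$ and $g=(\widehat L+\lambda)^{-1}\widehat L\widehat\zeta/\lambda$ is a kernel ridge fit. Translation invariance gives $\widehat\zeta=-\widehat d$, so $g-\widehat\zeta/\lambda=(\widehat L+\lambda)^{-1}\widehat d$.

## 3. Theoretical Analysis

We first give a finite-sample bound, then deduce the theorem of Tian (2026a), and finally examine its hypotheses.

**Assumption 1 (Second moments).** The quantities $\|s\|_\rho$, $m_1=(\mathbb E\|y\|^2)^{1/2}$ and $m_2=[\mathbb E\{\|s(x)\|^2\|y\|^2\}]^{1/2}$ are finite.

**Theorem 1 (Finite-sample bound).** *Under Assumption 1, for all $1\le n_\ell\le n$ and $\lambda>0$,*

$$\mathbb E\|\widehat M-M\|_F\le m_1\left\{\frac{\nu+\kappa\|s\|_\rho}{2\sqrt{n\lambda}}+\|s_\lambda-s\|_\rho\right\}+\frac{m_2}{\sqrt{n_\ell}}.\tag{3}$$

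**Remark 1.** The three terms are the sampling error of the score estimator, its regularization bias, and the error incurred when the score is known. The parameters $\lambda$ and $n_\ell$ never appear in the same term. In the stability argument they do, and this is what produces the threshold $n_\ell\asymp\sqrt n$ there.

The next two conditions are Assumptions 3 and 4 of Tian (2026a).

**Assumption 2 (Tails).** All coordinates of $x$ and $y$ are sub-Gaussian.

**Assumption 3 (Source condition).** There are $\omega\in(0,1]$ and $f_0\in\mathcal H$ with $s=L^\omega f_0$.

We will use them only to obtain Assumption 1 and the bias bound

$$\|s_\lambda-s\|_\rho=O(\lambda^\omega)\qquad\text{as }\lambda\to0.\tag{4}$$

**Theorem 2 (Tian, 2026a, Theorem 2).** *Let Assumptions 2 and 3 hold, and let $n_\ell\asymp n^\beta$ with $\beta\in(0,1]$.*

1. *Let $\beta>1/2$ and $\lambda\asymp n^{-(2\beta-1)/\{2(\omega+1)\}}$. For each $\delta\in(0,1)$ and all large $n$, with probability at least $1-\delta$,*
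$$\|\widehat M-M\|_F\le C_\delta\,n^{-\frac{\omega(2\beta-1)}{2(\omega+1)}}.$$
2. *Let $\beta\le1/2$. Then $\|\widehat M-M\|_F$ does not tend to zero in probability.*

Our proof gives part 1, with $C_\delta=C/\delta$, under Assumption 1 and (4) alone. The following proposition shows why this weakening matters.

**Proposition 1.**

*(a) No density has its score in $\mathcal H$. In particular, no density satisfies Assumption 3.*

*(b) If $x\sim N(0,\Sigma)$ with $\Sigma$ positive definite, then (4) holds for every $\omega\in(0,1/2)$.*

The obstruction in (a) is that fields in $\mathcal H$ have bounded potentials. The kernel exponential families of Sriperumbudur et al. (2017) avoid it by including a base density, which the estimator (2) does not have.

Substituting (4) into (3) gives a faster rate than part 1, with no restriction on $n_\ell$.

**Corollary 1.** *Under Assumption 1 and (4), the choice $\lambda\asymp n^{-1/(2\omega+1)}$ gives*

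$$\mathbb E\|\widehat M-M\|_F=O\big(n^{-\omega/(2\omega+1)}+n_\ell^{-1/2}\big).$$

*If $x$ is as in Proposition 1(b) and $y$ is sub-Gaussian, the choice $\lambda\asymp n^{-1/2}$ gives $O(n^{-\eta}+n_\ell^{-1/2})$ for every $\eta<1/4$.*

**Remark 2.** Part 2 of Theorem 2 is true only vacuously. Tian (2026a) infers it, for all polynomial choices of $\lambda$, from an upper bound that fails to vanish. That inference does not give a lower bound. In fact Assumptions 2 and 3 imply the hypotheses of Corollary 1, and hence consistency for every $\beta>0$. Any correct proof of part 2 therefore shows that the assumptions are contradictory, which is what Proposition 1(a) does directly. For Gaussian predictors, Corollary 1 shows that there is no threshold at $\beta=1/2$.

**Remark 3.** One cannot rescue Assumption 3 by allowing the density to jump at the boundary of its support. The uniform law on $(0,1)$ has score zero inside its support, so it formally satisfies Assumption 3. However, part 1 is false for this law (Appendix A.5).

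The subspace and rank-selection results of Tian (2026a, Corollary 1 and Theorem 3) depend on the estimator only through $\|\widehat M-M\|_F$. The bounds above can be inserted into them unchanged.

## 4. Limitations and Future Work

Our bounds are in expectation, so the resulting $C_\delta$ is proportional to $1/\delta$. This suffices for Theorem 2, which leaves $C_\delta$ unspecified, but it does not give exponential tails. We also make no claim that the rates are optimal.

We have verified (4) only for Gaussian predictors and $\omega<1/2$. For other laws satisfying Assumption 1, Theorem 1 reduces the problem to bounding the deterministic quantity $\|s_\lambda-s\|_\rho$. Finally, the symmetry step needs the labeled and unlabeled predictors to have the same distribution.

## Appendix A. Proofs of Main Results

### A.1 Proof of Lemma 1

We use the standard feature-map description of an RKHS (Carmeli et al., 2010). Suppose $\mathcal K(x,x')=\Phi(x)^*\Phi(x')$ for linear maps $\Phi(x)$ from $\mathbb R^p$ into a Hilbert space $W$. Then $\mathcal H$ consists of the fields $x\mapsto\Phi(x)^*a$ with $a\in W$, and the norm of a field is the least $\|a\|_W$ among its representations.

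Let $\mu$ be the law of $w=\tau z/c$, where $\tau\sim N(0,1)$ and $z\sim N(0,I_p)$ are independent. This law is symmetric, and

$$\mathbb E\cos(w^\top u)=\mathbb E e^{-\tau^2\|u\|^2/(2c^2)}=\phi(u),\qquad \mathbb E ww^\top=\kappa^2I_p,\qquad \mathbb E\|w\|^4=\nu^2.$$

Put $\psi=\cos+\sin$. Since $\psi'(t)\psi'(t')=\cos(t-t')-\sin(t+t')$, symmetry gives

$$\mathcal K(x,x')=\int ww^\top\psi'(w^\top x)\,\psi'(w^\top x')\,d\mu(w).$$

Taking $W=L^2(\mu)$, we see that $\mathcal H$ consists of the gradients $\nabla h_a$, where

$$h_a(x)=\int a(w)\,\psi(w^\top x)\,d\mu(w),\qquad a\in W.\tag{A.1}$$

All moments of $\mu$ are finite, so we may differentiate under the integral. The Cauchy–Schwarz inequality, symmetry, and the identities $\psi(t)^2=1+\sin2t$ and $\psi'(t)^2=1-\sin2t$ give

$$|h_a(x)|\le\|a\|_W,\qquad |v^\top\nabla h_a(x)|\le\kappa\|v\|\,\|a\|_W,\qquad |\Delta h_a(x)|\le\nu\|a\|_W.$$

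This proves the first assertion. It also shows that $\mathcal H$ is separable and that $x\mapsto K_xf(x)$ and $x\mapsto d_x$ are bounded and weakly continuous, so their expectations are well defined.

For (1), take $\chi\in C_c^\infty(\mathbb R^p)$ equal to one near the origin, and put $\chi_R=\chi(\cdot/R)$. The relation $\nabla\rho=-\rho s$ gives $\mathbb E\{\operatorname{div}(\chi_Rf)(x)\}=\mathbb E\{\chi_R(x)s(x)^\top f(x)\}$. Since $f$ and $\operatorname{div}f$ are bounded, dominated convergence as $R\to\infty$ yields (1). ∎

### A.2 Proof of Theorem 1

*Step 1: the normal equation.* Put $e=\widehat s-s_\lambda$ and $\xi_i=d_{x_i}-K_{x_i}s_\lambda(x_i)$. The $\xi_i$ are i.i.d. By (2), their mean is $\mathbb Ed_x-Ls_\lambda=\lambda s_\lambda$, and

$$(\widehat L+\lambda)e=\frac1n\sum_{i=1}^n(\xi_i-\mathbb E\xi_i)=:\bar\xi.$$

Taking the inner product with $e$ and completing the square,

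$$\frac1n\sum_{i=1}^n\|e(x_i)\|^2=\langle\bar\xi,e\rangle-\lambda\|e\|_{\mathcal H}^2\le\frac{\|\bar\xi\|_{\mathcal H}^2}{4\lambda}.\tag{A.2}$$

*Step 2: the variance.* By (2) and (1),

$$\|s_\lambda\|_\rho^2\le\langle(L+\lambda)s_\lambda,s_\lambda\rangle=\mathbb E\{s(x)^\top s_\lambda(x)\}\le\|s\|_\rho\|s_\lambda\|_\rho,$$

so $\|s_\lambda\|_\rho\le\|s\|_\rho$. Since $\|\xi_1\|_{\mathcal H}\le\nu+\kappa\|s_\lambda(x_1)\|$, independence gives

$$\mathbb E\|\bar\xi\|_{\mathcal H}^2\le\frac{\mathbb E\|\xi_1\|_{\mathcal H}^2}{n}\le\frac{(\nu+\kappa\|s\|_\rho)^2}{n}.\tag{A.3}$$

*Step 3: symmetry.* The field $e$ is a symmetric function of the i.i.d. points $x_1,\dots,x_n$. Hence the $n$ summands on the left of (A.2) have the same expectation. By (A.2), (A.3) and the triangle inequality, for every $i\le n$,

$$\big\{\mathbb E\|\widehat s(x_i)-s(x_i)\|^2\big\}^{1/2}\le\frac{\nu+\kappa\|s\|_\rho}{2\sqrt{n\lambda}}+\|s_\lambda-s\|_\rho.\tag{A.4}$$

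Finally,

$$\|\widehat M-M\|_F\le\frac1{n_\ell}\sum_{i=1}^{n_\ell}\|\widehat s(x_i)-s(x_i)\|\,\|y_i\|+\bigg\|\frac1{n_\ell}\sum_{i=1}^{n_\ell}s(x_i)y_i^\top-M\bigg\|_F.$$

By the Cauchy–Schwarz inequality, which needs no independence, the first term has expectation at most $m_1$ times the right side of (A.4). The second is the norm of a centered i.i.d. average, so its expectation is at most $m_2/\sqrt{n_\ell}$. ∎

### A.3 Proof of Theorem 2

Assumption 3 places $s$ in $\mathcal H$, so $s$ is bounded. Together with $\mathbb E\|y\|^2<\infty$, this gives Assumption 1. Identity (1) now reads $\mathbb Ed_x=Ls$, so

$$s-s_\lambda=\lambda(L+\lambda)^{-1}L^\omega f_0.$$

Since $t^\omega\lambda^{1-\omega}\le t+\lambda$ for $t\ge0$, the spectral theorem gives

$$\|s-s_\lambda\|_\rho\le\kappa\|s-s_\lambda\|_{\mathcal H}\le\kappa\|f_0\|_{\mathcal H}\lambda^\omega.$$

This is (4).

For part 1, put $\alpha=(2\beta-1)/(2\omega+2)>0$, so that $\lambda\asymp n^{-\alpha}$. Theorem 1 and (4) give

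$$\mathbb E\|\widehat M-M\|_F=O\big(n^{-(1-\alpha)/2}+n^{-\alpha\omega}+n^{-\beta/2}\big).$$

Since $\alpha(2\omega+1)\le1$, we have $(1-\alpha)/2\ge\alpha\omega$. Also $\alpha\omega\le(2\beta-1)/4<\beta/2$. The expectation is therefore $O(n^{-\alpha\omega})$, and Markov's inequality proves part 1.

Part 2 holds vacuously by Proposition 1(a), whose proof uses only Lemma 1. ∎

### A.4 Proofs of Proposition 1 and Corollary 1

*Proposition 1(a).* Suppose $s$ agrees $\rho$-almost everywhere with an element of $\mathcal H$. By Lemma 1, that element is $\nabla h$ for a bounded $C^2$ function $h$. Then, in the weak sense on $\mathbb R^p$,

$$\nabla(\rho e^h)=e^h(\nabla\rho+\rho\nabla h)=0.$$

So $\rho$ is a constant multiple of $e^{-h}$. As $h$ is bounded, the integral of $\rho$ is zero or infinite, a contradiction. ∎

*Proposition 1(b).* By (1), for $f\in\mathcal H$,

$$\|f-s\|_\rho^2+\lambda\|f\|_{\mathcal H}^2=\langle(L+\lambda)f,f\rangle-2\langle\mathbb Ed_x,f\rangle+\|s\|_\rho^2.$$

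The right side is minimized at $s_\lambda$. It therefore suffices to find one good approximation to $s(x)=\Sigma^{-1}x$.

Fix an integer $N\ge2$. The monomials of degree at most $N$ have an invertible Gram matrix on the unit ball. Hence the moments of a polynomial $b$ over that ball can be prescribed freely up to order $N$. Every derivative of $\psi$ equals $\pm1$ at zero, so we can choose $b$ such that

$$G(x)=\int_{\|w\|\le1}b(w)\,\psi(w^\top x)\,dw$$

has degree-$N$ Taylor polynomial $x^\top\Sigma^{-1}x/2$ at the origin. The derivatives of $G$ of order $N+1$ are bounded, so $\|\nabla G(x)-\Sigma^{-1}x\|\le C\|x\|^N$ for all $x$.

For $0<t\le1$, put $f_t(x)=t^{-1}(\nabla G)(tx)$. Gaussian moments are finite, so $\|f_t-s\|_\rho\le Ct^{N-1}$.

The measure $\mu$ is a mixture of centered isotropic Gaussians. Retaining only $1\le|\tau|\le2$ in the mixture shows that its density $m$ is bounded below on the unit ball. In the notation of (A.1), $f_t=\nabla h_a$ with

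$$a(w)=t^{-p-2}\,\frac{b(w/t)}{m(w)}\,\mathbf 1\{\|w\|\le t\}.$$

Thus $f_t\in\mathcal H$ and $\|f_t\|_{\mathcal H}^2\le\|a\|_W^2\le Ct^{-p-4}$. It follows that

$$\|s_\lambda-s\|_\rho^2\le C\big(t^{2N-2}+\lambda t^{-p-4}\big).$$

For $\lambda\le1$, take $t=\lambda^{1/(2N+p+2)}$. This gives (4) with exponent $(N-1)/(2N+p+2)$, which tends to $1/2$ as $N\to\infty$. ∎

*Corollary 1.* Substitute (4) and the stated values of $\lambda$ into (3). In the Gaussian case, Assumption 1 holds because $s(x)$ and $y$ have finite fourth moments, and Proposition 1(b) supplies (4) for every $\omega<1/2$. ∎

### A.5 Proof of the Claim in Remark 3

Take $p=q=1$, $n_\ell=n$ and $x$ uniform on $(0,1)$. With $s=0$ on the support, $M=0$ and Assumption 3 holds with $f_0=0$.

Put $u=\mathbb Ed_x$. Since $\langle u,f\rangle=f(1)-f(0)$, we have $u=\mathcal K(\cdot,1)-\mathcal K(\cdot,0)$. This function is continuous, and $u(1)=\int w^2(1-\cos w)\,d\mu(w)>0$.

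Let $y=(Lu)(x)$. This is a bounded smooth function of $x$, so Assumption 2 holds. Then

$$\widehat M=\langle\widehat s,\widehat LLu\rangle=\big\langle\widehat d,\;Lu-\lambda(\widehat L+\lambda)^{-1}Lu\big\rangle.$$

Writing $Lu=\widehat Lu+(L-\widehat L)u$ gives

$$\|\lambda(\widehat L+\lambda)^{-1}Lu\|_{\mathcal H}\le\lambda\|u\|_{\mathcal H}+\|(L-\widehat L)u\|_{\mathcal H}.$$

By the law of large numbers in $\mathcal H$, $\widehat Lu\to Lu$ and $\widehat d\to u$ in probability. Hence, whenever $\lambda\to0$,

$$\widehat M\longrightarrow\langle u,Lu\rangle=\int_0^1u(x)^2\,dx>0=M$$

in probability. The conclusion of part 1 therefore fails for this law. ∎
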